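# A Sharp Pass–Sample Threshold for Randomized Completion of Real, Complex and Quaternion Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to complete a low-rank matrix is to alternate between restoring the observed entries and applying a randomized SVD that reads the matrix only $v$ times. We show that $v$ determines the exponent of the sample complexity. For an incoherent $n\times n$ matrix of fixed rank and condition number, and a sketch of width $\ell$, the iteration needs on the order of $n(n/\ell)^{1/(v-1)}$ random entries. We prove that (i) below an explicit threshold, the iterates stay near zero for an exponentially long time, and (ii) above an explicit threshold, they converge linearly to the true matrix. The two thresholds coincide, including the leading constant, when the nonzero singular values are equal. We also show that extra passes are needed only at the start: an average of $3+o(1)$ passes per iteration recovers the matrix from $n^{1+\delta}$ entries, for arbitrarily small fixed $\delta>0$.

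## 1. Introduction

A quaternion matrix stores the three channels of a color image in one array, and it has an SVD with the usual optimality properties [1]. Randomized algorithms [2] approximate this SVD cheaply [3]. Their cost is largely set by the number of passes over the matrix. Bjarkason [4] gave a method for any budget of $v\ge2$ passes, and Ahmadi-Asl, Nobakht Kooshkghazi and Leplat [5] extended it to quaternions.

The error bounds in [5] concern one call of the method. Its applications to inpainting, super-resolution and deep learning call it repeatedly, inside the completion scheme known as iterative SVD imputation or hard-impute [6]. The inpainting experiments use two passes per call. Whether this iteration recovers the matrix, and how many passes it needs, are not analyzed there. A relative Frobenius error bound cannot settle the matter: under sparse sampling, even the zero matrix is a nearly optimal low-rank approximation of the zero-filled data.

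With accurate spectral computations, $n\,\mathrm{polylog}(n)$ entries suffice for completion [7, 8]. This also holds for singular value projection with a rescaled step [9, 10]. Randomized inner solvers have been analyzed under restricted isometry [11] and used in singular value thresholding [12, 13]. Alternating projections with quasioptimal inner steps are known to converge locally [14].

Closest to our analysis are two works on a single sketch. Romanov [15] found the detection threshold of the randomized SVD in a spiked model, and Dereziński et al. [16] described the expected sketch projector as a ridge filter. Lemma 2 below uses that picture. To our knowledge, no earlier work determines how the sample complexity of the whole iteration depends on the number of passes.

The contributions are as follows.

- We prove that with $v$ passes and $\ell=n^{o(1)}$, $\ell\to\infty$, the iteration has sample complexity $n^{1+1/(v-1)+o(1)}$. Two, three and four passes give the exponents $2$, $3/2$ and $4/3$.
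- We find the critical constant and show that the transition is discontinuous. For equal singular values, the outcome jumps from relative error $1-o(1)$ to exact recovery. For condition number $\kappa$, we locate the recovery threshold within a factor $\kappa^2$.
- Above the threshold, we prove linear convergence from the zero matrix, without resampling, trimming or regularization.
- We give a decreasing schedule of passes that removes the barrier.

Sections 2 and 3 describe the model and the algorithm. Section 4 proves the threshold theorem. Section 5 presents the schedule, Section 6 discusses cost, and Section 7 concludes.

## 2. Preliminaries

Matrices have entries in $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, where $\mathbb H$ denotes the quaternions. We write $Z^H$, $Z^\dagger$ and $[Z]_r$ for the conjugate transpose, pseudoinverse and rank-$r$ truncated SVD. The $i$th row is $Z_i$, its Euclidean norm is $|Z_i|$, and $m(Z)=\max_i|Z_i|$. Limits refer to $n\to\infty$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on fixed parameters.

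**Definition 1 (Completion model).** Fix $r\ge1$, $v\ge2$, $\kappa,\mu\ge1$ and $\delta\in(0,1/2]$. The unknown matrix is a deterministic $M=U\Lambda V^H\in\mathbb F^{n\times n}$ of rank $r$. Its singular values satisfy $1=\lambda_1\ge\dots\ge\lambda_r\ge1/\kappa$, and $m(U)^2,m(V)^2\le\mu/n$. The mask $A$ has independent Bernoulli$(p)$ entries. The sampling rate and sketch width satisfy
$$n^{-1+\delta}\le p\le n^{-\delta},\qquad r\le\ell\le np. \tag{1}$$

The last inequality says that the sketch is no larger than the data. With $J$ the all-ones matrix, put
$$\mathcal P(Z)=A\odot Z,\qquad \mathcal H(Z)=(A-pJ)\odot Z,\qquad W=\mathcal H(M),$$
$$h=v-1,\qquad d=np,\qquad w=p/\sqrt d,\qquad q=25/\delta,\qquad \nu=d^{-1/q}.$$

**Definition 2 (Row and column norms).** For $\gamma\in[0,1]$ and $B$ with $n$ rows, let
$$\|B\|_{\rm row}^2=\|B\|_F^2+\gamma^2n^{1-2/q}\Big(\sum_i|B_i|^q\Big)^{2/q}.$$
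For square $Z$, let $\|Z\|_{\rm rc}^2=\|Z\|_{\rm row}^2+\|Z^H\|_{\rm row}^2$. Let $\|Z\|_{\rm mul}$ be the largest of $\|Z\|_2$ and the norms of the maps $B\mapsto ZB$ and $B\mapsto Z^HB$ with respect to $\|\cdot\|_{\rm row}$.

Directly from the definition,
$$\|BK\|_{\rm row}\le\|B\|_{\rm row}\|K\|_2,\qquad \|B\|_{\rm row}\le\sqrt{2n}\,m(B),\qquad \|Z\|_{\rm mul}\le\|Z\|_{\rm rc}.$$
Lemmas 1 and 3 hold uniformly in $\gamma$. Elsewhere we take $\gamma=n^{-1/q}$ unless stated otherwise, so that
$$m(B)\le n^{-1/2+2/q}\|B\|_{\rm row}. \tag{2}$$
The space $\ell_q(\ell_2)$ is 2-smooth. Hence martingale differences satisfy [17]
$$\mathbb E\Big\|\sum_s\xi_s\Big\|_{\rm rc}^2\lesssim\sum_s\mathbb E\|\xi_s\|_{\rm rc}^2. \tag{3}$$

A Gaussian matrix over $\mathbb F$ has i.i.d. centered normal real components, scaled so that $\mathbb E|G_{ij}|^2=1$. We use the following standard facts [2, 18], applied to real components. If $G$ has $k$ columns and $D$ is real diagonal, then with probability at least $1-2e^{-s}$,
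$$\big\|G^HD^2G-\|D\|_F^2I\big\|_2\lesssim\|D\|_2\|D\|_F\sqrt{k+s}+\|D\|_2^2(k+s). \tag{4}$$
For fixed $Z$, the bound $\|G^HZ\|_F\lesssim\sqrt{k+s}\,\|Z\|_F$ holds with the same probability. If $G$ has $k'$ rows and $k'/k\to\infty$, then $\|G\|_2/\sqrt{k'}$ and $\sqrt{k'}\|G^\dagger\|_2$ have bounded moments of each fixed order.

## 3. The pass-efficient completion algorithm

We study the scheme of [5, Section 7], with Algorithm 2 of that paper as inner solver. We start from zero and omit the smoothing filter used in its experiments.

> **Algorithm 1 (Completion with $v$ passes per iteration).** Set $X^0=0$. For $t=0,1,\dots$:
>
> 1. Form $C=X^t+\mathcal P(M-X^t)$ and draw a new $n\times\ell$ Gaussian matrix $\Omega$.
> 2. If $v$ is even, let $P$ be the orthogonal projector onto the range of $(CC^H)^{(v-2)/2}C\Omega$, and set $X^{t+1}=[PC]_r$.
> 3. If $v$ is odd, let $P$ be the orthogonal projector onto the range of $(C^HC)^{(v-1)/2}\Omega$, and set $X^{t+1}=[CP]_r$.

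For odd $v$ we pass to the conjugate transpose of the whole problem. Both cases then have one description. Write
$$C=U_1\Sigma_1V_1^H+U_2\Sigma_2V_2^H,$$
where the first term is $[C]_r$, and let $\sigma_j$ be the singular values of $C$. Then $P$ projects onto the range of the sketch
$$U_1\Sigma_1^hG_1+U_2\Sigma_2^hG_2,$$
with independent Gaussian $G_1,G_2$. The next iterate is $X^+=[PC]_r=QQ^HC$, where $Q$ holds the leading $r$ left singular vectors of $PC$.

In the basis $[U_1\ U_2]$, take a set of rows $Y$ of the sketch and let $\Psi$ be the Gram matrix of the other rows. If $\Psi$ is invertible, Woodbury's identity shows that the corresponding principal block of $P$ is
$$\Gamma(I+\Gamma)^{-1},\qquad \Gamma=Y\Psi^{-1}Y^H. \tag{5}$$
Multiplying the sketch by $G_1^\dagger\Sigma_1^{-h}$, as in [2], gives for $\ell\to\infty$
$$\mathbb E\|(I-P)U_1\|_F^2\lesssim\frac{\|\Sigma_2^h\|_F^2}{\ell\sigma_r^{2h}}. \tag{6}$$

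The zero-filled matrix is $pM+W$. The behavior of Algorithm 1 is governed by the signal-to-noise ratio $\theta$ of its first sketch, compared with a critical value $\theta_*$:
$$\tau=\mathbb E\operatorname{tr}(WW^H)^h,\qquad \theta=\frac{\ell p^{2h}}{\tau},\qquad \theta_*=\max_{x>0}\frac{x}{\big((1+x)(1+2x)\big)^h}.$$
Lemma 1 implies $\theta\asymp\ell d^h/n$.

## 4. Theoretical results

We first record what is needed from the mask. All later probabilities refer to the sketches, with such a mask fixed.

**Lemma 1 (The mask).** With probability $1-o(1)$, the following hold for all $n\times r$ matrices $F,G$, and also for the conjugate-transposed problem.

- (a) $\|\mathcal P(FV^H)\|_F\lesssim\sqrt p\,\|F\|_F$.
- (b) $\|\mathcal H(FG^H)\|_2\lesssim\sqrt d\,m(F)m(G)$ and $\|\mathcal H(FG^H)\|_{\rm mul}\lesssim\nu d\,m(F)m(G)$.
- (c) $\|\mathcal H(FV^H)V\|_{\rm row}\lesssim w\sqrt{\log n}\,\|F\|_{\rm row}$ and $\|\mathcal H(UG^H)V\|_{\rm row}\lesssim\nu p\|G\|_{\rm row}$.
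- (d) $\operatorname{tr}(WW^H)^h=(1+o(1))\tau\asymp nw^{2h}$. Moreover $\|W\|_2\lesssim w$, and $\sigma_{\lceil cn\rceil}(W)\ge cw$ for a constant $c>0$.

*Proof.* With probability $1-o(1)$, each row and column of $A$ has at most $2d$ ones, and $\|A-pJ\|_2\lesssim\sqrt d$ [19]. The degree bound gives (a). It also bounds the $\ell_\infty$ operator norms of $A-pJ$ and its transpose by $3d$. Riesz–Thorin interpolation for vector-valued sequences then gives $\|A-pJ\|_{\rm mul}\lesssim\nu d$. Part (b) follows from
$$\mathcal H(FG^H)=\sum_{k\le r}\operatorname{diag}(Fe_k)(A-pJ)\operatorname{diag}(Ge_k)^H.$$

Row $i$ of $\mathcal H(FG^H)V$ is $F_i\sum_j(A_{ij}-p)G_j^HV_j$. For $G=V$, Bernstein's inequality bounds all these sums by $O(w\sqrt{\log n})$. For $F=U$, apply the bound on $\|A-pJ\|_{\rm mul}$ to the sequence $(G_j^HV_j)_j$. This proves (c).

A Schatten norm of $W$ of index at least two is a convex, $O(1/n)$-Lipschitz function of $A$. By Talagrand's inequality [18], it has subgaussian fluctuations of size $O(1/n)=o(w)$. Also $\mathbb E\|W\|_F^2\asymp p=nw^2$, so $\tau\gtrsim nw^{2h}$ by Jensen's inequality. Thus $\|W\|_F^2$ and $\operatorname{tr}(WW^H)^h$ are asymptotic to their means. Part (b) gives $\|W\|_2\lesssim w$. Together with $\|W\|_F^2\gtrsim nw^2$, this proves the rest of (d). ∎

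The next lemma describes a step taken near zero. Write the current iterate as $X=pFV^H+R$ with $RV=0$, and put
$$B=U\Lambda+F,\qquad g(s)=\frac{\theta s^h}{1+\theta s^h},\qquad \Theta=\frac{\tau}{p^{2h}}\asymp\frac n{d^h}.$$

**Lemma 2 (A step near zero).** Suppose $\theta=O(1)$, $\Theta\to\infty$, $\|F\|_2=O(1)$ and $\|R\|_F\le p/\log n$. For each $\varepsilon>0$ there is $c>0$ such that, for large $n$, with probability at least $1-e^{-c\Theta}$,
$$\|U^HF^+-U^HB\,g(B^HB)\|_2\le\varepsilon,\qquad \|(F^+)^HF^+-B^HB\,g(B^HB)\|_2\le\varepsilon,$$
and $\|R^+\|_F\le p/\log n$.

*Proof.* We have $C=pBV^H+W+E$, where $E=R-\mathcal P(R)-p\mathcal P(FV^H)$. By Lemma 1(a),
$$\|E\|_F\le\|R\|_F+O(p^{3/2})=o(p).$$
Hence $\sigma_{r+1}=o(p)$. Interlacing and the triangle inequality for Schatten norms give $\|\Sigma_2^h\|_F^2=(1+o(1))\tau$.

Fix a small $\varepsilon'>0$. Since $\ell=\theta\Theta\lesssim\Theta$, (4) shows that, outside an event of probability $e^{-c\Theta}$,
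$$\|G_2^H\Sigma_2^{2h}G_2-\tau I\|_2=o(\tau),\qquad \|G_1G_1^H-\ell I\|_2\le\varepsilon'\Theta.$$
By (5),
$$U_1^HPU_1=g(\Sigma_1^2/p^2)+O(\varepsilon'). \tag{7}$$
For each $Z\in\{U,B,E\}$, with a failure probability of the same form,
$$\|PU_2U_2^HZ\|_F\lesssim\tau^{-1/2}\|G_2^H\Sigma_2^hU_2^HZ\|_F\lesssim(\sigma_{r+1}/p)^h\|Z\|_F=o(1)\|Z\|_F. \tag{8}$$

Now $U_1\Sigma_1^2U_1^H/p^2=BB^H+o(1)$ and $g(0)=0$. So (7) and (8) give
$$Z^HPB=Z^HB\,g(B^HB)+O(\varepsilon'),\qquad Z\in\{U,B\}.$$
The matrix $PC$ is within $o(p)$ of $pPBV^H$ in spectral norm, and the latter has rank at most $r$. Thus $F^+=PB+o(1)$, which proves the first two claims.

Finally, $R^+=QQ^H(W+E)(I-VV^H)$ and $PQ=Q$. Therefore
$$\|R^+\|_F\le\sqrt r\,\|W\|_2+(\|PU_1\|_2+o(1))\|E\|_F.$$
By (7), $\|PU_1\|_2$ is bounded away from one. Since $w+p^{3/2}=o(p/\log n)$, the last claim follows. ∎

Once the iterate has left zero, we must show that sketching errors neither accumulate nor concentrate on a few rows. We use the sign symmetry that also makes the expected sketch projector diagonal [20].

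**Lemma 3 (The sketching error).** Let $\ell\to\infty$ and fix $K\ge2$. Suppose $C=S+N$ with $\operatorname{rank}S\le2r$, and that $a,\omega>0$ satisfy
$$\sigma_r\ge a/K,\qquad \|S\|_{\rm rc}\le Ka,\qquad \max\{\sigma_{r+1},\|N\|_{\rm mul}\}\le a/(2K^2),$$
$$\|N\|_2\le K\omega,\qquad \sigma_{\lceil n/K\rceil}(N)\ge\omega/K,\qquad \ell\omega^2\le a^2.$$
Let $\mathcal G$ be the event $\sigma_r(PU_1)\ge1/K$, and put
$$D=(QQ^H-U_1U_1^H)\mathbf 1_{\mathcal G},\qquad \zeta=a^{-h}\Big(\sqrt{n/\ell}\,\omega^h+\big(\|S-[C]_r\|_{\rm rc}+\|N\|_{\rm mul}\big)^h\Big).$$
Then $\|U_1\|_{\rm row}+\|V_1\|_{\rm row}\lesssim1$, and
$$\mathbb E\|D\|_{\rm row}^2+\|\mathbb ED\|_{\rm row}+\Pr(\mathcal G^c)\lesssim\zeta^2.$$

*Proof.* From $U_1=(S+N)V_1\Sigma_1^{-1}$ we get $\|U_1\|_{\rm row}\le K^2+\frac12\|V_1\|_{\rm row}$. The symmetric inequality proves the first claim.

Put $C_2=C-[C]_r=N+(S-[C]_r)$. The alternating product $C_2C_2^HC_2\cdots$ with $h$ factors has the same row norms as $U_2\Sigma_2^h$. Expand it according to the first occurrence of $S-[C]_r$ or its adjoint. The term with no occurrence has all row norms at most $(K\omega)^h$. The other terms are bounded using $\|N\|_{\rm mul}$. This gives
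$$\|U_2\Sigma_2^h\|_{\rm row}\lesssim\sqrt\ell\,a^h\zeta. \tag{9}$$
Then (6) and Markov's inequality give $\Pr(\mathcal G^c)\lesssim\zeta^2$.

*Entries of $P$.* Work in the basis $[U_1\ U_2]$, where the sketch has rows $\sigma_j^hg_j$. Put $s=\sqrt n\,\omega^h$. Write $O_*(y)$ for a random variable whose $L^k$ norm is $O(y)$ for each fixed $k$.

By interlacing, $\sigma_{2r+1}\le K\omega$, and at least $n/K-2r$ singular values are at least $\omega/K$. Let $\Psi$ be the Gram matrix after one or two rows are deleted. Since $\ell=o(n)$, we have $\|\Psi^{-1}\|_2=O_*(s^{-2})$. All but $2r$ eigenvalues of $\Psi$ are $O_*(s^2)$. The deleted rows are independent of $\Psi$, so for deleted indices $j\ne k$,
$$|g_j\Psi^{-1}g_k^H|=O_*(\sqrt\ell/s^2),\qquad (g_k\Psi^{-1}g_k^H)^{\pm1}=O_*\big((\ell/s^2)^{\pm1}\big).$$
For a block of order two, (5) gives $|P_{jk}|\le|\Gamma_{jk}|/(1+\Gamma_{kk})$. Consequently
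$$1-P_{kk}=O_*\Big(\frac{s^2}{\ell\sigma_k^{2h}}\Big),\quad P_{jj}=O_*\Big(\frac{\ell\sigma_j^{2h}}{s^2}\Big),\quad |P_{jk}|=O_*\Big(\sigma_j^h\min\Big\{\frac1s,\frac1{\sqrt\ell\,\sigma_k^h}\Big\}\Big). \tag{10}$$

*Rows of $Q$.* In the same basis, $P\Sigma^2Q=Q\Xi$, where $\Sigma=\operatorname{diag}(\sigma_j)$ and $\Xi$ is diagonal. On $\mathcal G$, the diagonal entries of $\Xi$ are at least $a^2/K^4\ge4\sigma_{r+1}^2$. Let $Q_\perp$ consist of the rows with index $j>r$. Taking these rows of the equation and absorbing the term with $\Sigma_2^2Q_\perp$ gives, on $\mathcal G$,
$$\|Q_\perp\|_F\lesssim\|(I-P)U_1\|_F. \tag{11}$$
By (10), the right side is $O_*(s/(\sqrt\ell\,a^h))$. Taking one row $j>r$ and absorbing its diagonal term gives
$$|Q_j|\lesssim\sum_{k\le r}|P_{jk}|+\|Q_\perp\|_F\Big(\sum_{r<k\le2r,\ k\ne j}|P_{jk}|+\sqrt{P_{jj}}\,\frac{\omega^2}{a^2}\Big).$$
Using (10) and $\ell\omega^2\le a^2$, we obtain
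$$|Q_j|\mathbf 1_{\mathcal G}=O_*\big(\sigma_j^h/(\sqrt\ell\,a^h)\big),\qquad j>r. \tag{12}$$

*Return to the original basis.* Changing the signs of sketch rows preserves their law and the event $\mathcal G$. It conjugates $QQ^H$ by the same signs. We may therefore insert independent signs in $(U_2Q_\perp)_i=\sum_{j>r}(U_2)_{ij}Q_j$ without changing the law of its norm on $\mathcal G$. Khintchine's inequality, Minkowski's inequality and (12) give
$$\big\|\,|(U_2Q_\perp)_i|\mathbf 1_{\mathcal G}\big\|_{L^q}\lesssim\frac{|(U_2\Sigma_2^h)_i|}{\sqrt\ell\,a^h}.$$
By (9), $\mathbb E\|U_2U_2^HD\|_{\rm row}^2\lesssim\zeta^2$. Also $\|U_1U_1^HD\|_{\rm row}\lesssim\|D\|_F=\sqrt2\|Q_\perp\|_F\mathbf 1_{\mathcal G}$. This proves the second-moment bound.

By the same symmetry, $\mathbb ED$ is diagonal in the singular basis. Its first $r$ entries have modulus at most $\mathbb E[\|Q_\perp\|_F^2\mathbf 1_{\mathcal G}]\lesssim\zeta^2$. By (9) and (12), entry $j>r$ is $O(\zeta\sigma_j^h/(\sqrt\ell\,a^h))$. Another use of (9) gives $\|\mathbb ED\|_{\rm row}\lesssim\zeta^2$. ∎

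**Lemma 4 (A step near a multiple of $M$).** Let $\ell\to\infty$. There is $\varepsilon_0>0$ with the following property. Suppose $X=aM+\Delta$ has rank $r$, where $0<a<1$ and $b=1-a$, and
$$e:=\|\Delta\|_{\rm rc}/a\le\varepsilon_0,\qquad p/a\le\varepsilon_0,\qquad \|\Delta\|_{\rm rc}\le n^{-5/q}b.$$
Put $\zeta=(1+\theta^{-1/2})(pb/a)^h$. Outside an event of probability $O(\zeta^2)$,
$$X^+=(a+pb)M+(1-p)\Delta+\Phi+\xi.$$
Here $\Phi$ does not depend on the new sketch, $\mathbb E\xi=0$, $\mathbb E\|\xi\|_{\rm rc}^2\lesssim a^2\zeta^2$, and
$$\|\Phi\|_{\rm rc}\lesssim pe^2+\nu pe+bw\sqrt{\log n}+p^2b^2/a+a\zeta^2.$$

*Proof.* We have $C=S+N$, where
$$S=(1-p)X+pM=(a+pb)M+(1-p)\Delta,\qquad N=bW-\mathcal H(\Delta).$$
Since $X=XX^\dagger X$,
$$\Delta=\Delta VV^H+UU^H\Delta(I-VV^H)+(I-UU^H)\Delta X^\dagger\Delta(I-VV^H).$$
The first two terms have the forms in Lemma 1(c), with free factors of row norm $O(\|\Delta\|_{\rm rc})$. Factoring $X^\dagger$ by its SVD writes the third as $FG^H$, with $\|F\|_{\rm row}\lesssim e$ and $\|G\|_{\rm row}\lesssim\|\Delta\|_{\rm rc}$. Lemma 1(b,c) and (2) now give
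$$\|\mathcal H(\Delta)\|_2=o(bw),\quad \|N\|_{\rm mul}\lesssim\nu pb,\quad \|NV\|_{\rm row}+\|N^HU\|_{\rm row}\lesssim bw\sqrt{\log n}+\nu pe. \tag{13}$$
In particular $\|C-X\|_{\rm mul}\lesssim pb$. For small $\varepsilon_0$, Lemma 3 applies with $\omega=bw$ and a fixed $K$. Its last hypothesis follows from $\ell\le d$.

Let $\mathcal N(Z)=U_2U_2^HZV_2V_2^H$ and $\mathcal T(Z)=Z-\mathcal N(Z)$. Since $U_1,V_1$ have bounded row norm,
$$\|\mathcal T(Z)\|_{\rm rc}\lesssim\|ZV_1\|_{\rm row}+\|Z^HU_1\|_{\rm row}\lesssim\|Z\|_{\rm mul}. \tag{14}$$
If $Z$ has rank $r$, then $\mathcal N(Z)=\mathcal N\big((Z-[C]_r)Z^\dagger(Z-[C]_r)\big)$. Hence
$$\|\mathcal N(Z)\|_{\rm rc}\lesssim\|Z-[C]_r\|_{\rm rc}\,\|Z-[C]_r\|_2/\sigma_r(Z). \tag{15}$$
We have $[C]_r-X=\mathcal T(C-X)-\mathcal N(X)$ and $\|[C]_r-X\|_2\lesssim pb$. By (14) and (15), absorbing a term of relative size $O(p/a)$, we get $\|[C]_r-X\|_{\rm rc}\lesssim pb$.

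Put $e_1=e+pb/a$. Then (15) gives $\|\mathcal N(X)\|_{\rm rc}\lesssim p^2b^2/a$. Applied to $aM$, it gives $\|\mathcal N(M)\|_{\rm rc}\lesssim e_1^2$. Also
$$(I-VV^H)V_1=(I-VV^H)([C]_r-aM)^HU_1\Sigma_1^{-1}$$
has row norm $O(e_1)$, and likewise for $(I-UU^H)U_1$. By (13) and (14),
$$\|\mathcal T(N)\|_{\rm rc}\lesssim bw\sqrt{\log n}+\nu pe+\nu pbe_1.$$
These estimates bound every term of
$$[C]_r-S=\mathcal T(N)-(1-p)\mathcal N(X)-p\,\mathcal N(M).$$

On $\mathcal G$ we have $X^+=[C]_r+DC$. Set $\xi=(D-\mathbb ED)C$ and $\Phi=[C]_r-S+(\mathbb ED)C$. For Hermitian $Z$ we have $\|ZC\|_{\rm rc}\lesssim a\|Z\|_{\rm row}$. Moreover $\|S-[C]_r\|_{\rm rc}\lesssim pb$ and $\sqrt{n/\ell}\,w^h\asymp\theta^{-1/2}p^h$. So the parameter of Lemma 3 is $O(\zeta)$, and that lemma completes the proof. ∎

We can now prove the main result.

**Theorem 5 (Pass–sample threshold).** Fix $\eta\in(0,1/2]$ and run Algorithm 1 in the model of Definition 1. Each statement holds with probability $1-o(1)$ over the mask and the sketches.

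**(a) Stagnation.** If $\theta\le(1-\eta)\theta_*$ and $n/d^h\to\infty$, there is a constant $c>0$ such that
$$\|X^t\|_2\le2p\|M\|_2\qquad\text{for all }t\le\exp(cn/d^h).$$

**(b) Exact recovery.** If $\theta\lambda_r^{2h}\ge(1+\eta)\theta_*$ and $\ell\to\infty$, however slowly, then
$$\|X^t-M\|_F\le2\big(1-(1-\eta)p\big)^t\|M\|_F\qquad\text{for all }t\ge0.$$

*Proof of (a).* Let $x$ attain the maximum defining $\theta_*$. Put $\alpha=1+x$, $\beta=(1+x)(1+2x)$ and $\bar g=x/(1+x)$. Then
$$\alpha=1+\bar g\alpha,\qquad \beta=1+2\bar g\alpha+\bar g\beta.$$
Since $\theta\beta^h\le(1-\eta)x$, the value $g(\beta)$ is below $\bar g$ by a fixed amount.

Consider the conditions $\|U^HB\|_2\le\alpha$, $\|B\|_2^2\le\beta$ and $\|R\|_F\le p/\log n$. They hold initially, when $B=U\Lambda$ and $R=0$. If they hold before a step, Lemma 2 with small $\varepsilon$ gives
$$\|U^HB^+\|_2\le1+g(\beta)\alpha+\varepsilon\le\alpha,$$
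$$\|B^+\|_2^2\le1+2g(\beta)\alpha+g(\beta)\beta+3\varepsilon\le\beta,$$
and it preserves the bound on $R$. A union bound maintains the conditions for $e^{c'\Theta}$ steps. During this time $\|F\|_2^2\le\bar g\beta=x(1+2x)$. The maximizer solves $(4h-2)x^2+3(h-1)x=1$, so $x<1$ and $\|X^t\|_2\le2p$.

*Proof of (b).* By passing to subsequences, assume that the $\lambda_j$ converge and that $\theta$ converges in $(0,\infty]$. Put $b_t=(1-p)^t$, $a_t=1-b_t$ and $\Delta_t=X^t-a_tM$. Fix a small $\varepsilon>0$.

**Stage 1: leaving zero.** Suppose first that $\theta$ has a finite limit. Then $\Theta=\ell/\theta\to\infty$. By Lemma 2 and induction, for each fixed $t$, in probability,
$$U^HB^t=\operatorname{diag}(\lambda_j\alpha_{j,t})+o(1),\qquad (B^t)^HB^t=\operatorname{diag}(\lambda_j^2\beta_{j,t})+o(1).$$
Dropping the index $j$ from $\alpha$ and $\beta$, and writing $\theta_j=\lim\theta\lambda_j^{2h}>\theta_*$, we have $\alpha_0=\beta_0=1$ and
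$$\alpha_{t+1}=1+c_t\alpha_t,\qquad \beta_{t+1}=1+2c_t\alpha_t+c_t\beta_t,\qquad c_t=\frac{\theta_j\beta_t^h}{1+\theta_j\beta_t^h}. \tag{16}$$
By induction, both sequences are nondecreasing and $\alpha_t^2\le\beta_t\le(t+1)^2$.

If $\beta_t$ had a finite limit $\beta$, then $x=\theta_j\beta^h$ would satisfy $\beta=(1+x)(1+2x)$. This contradicts $\theta_j>\theta_*$. Hence $\beta_t\to\infty$, and
$$\alpha_{t+1}-\alpha_t=1-\frac{\alpha_t}{1+\theta_j\beta_t^h}\to1.$$
Thus $\alpha_t/t\to1$ and $\beta_t/t^2\to1$. For every sufficiently large fixed $T$, it follows that with probability $1-o(1)$,
$$\|\Delta_T\|_F\le\varepsilon pT/4. \tag{17}$$

If $\theta\to\infty$, induction gives $\|X^t-tpM\|_F=o(p)$ in probability for fixed $t$. Indeed, the hypothesis gives $C=(t+1)pM+W+E$ with $\|E\|_F=o(p)$. The right side of (6) is then $O(1/\theta+1/\ell)=o(1)$. So (17) holds in this case too.

We next control rows and columns. Take $\gamma=1$ temporarily. We claim that, for fixed $t$, $X^t=pFG^H$ with $n\times r$ factors whose row norms are bounded in probability. Assume this at step $t$. Lemma 1(b) gives $\|\mathcal H(X^t)\|_2=o(w)$ and $\|\mathcal H(X^t)\|_{\rm mul}=o(p)$. Apply Lemma 3 with
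$$S=(1-p)X^t+pM,\qquad N=W-\mathcal H(X^t),\qquad a=p,\qquad \omega=w.$$
Here $\sigma_r\gtrsim p$, $\sigma_{r+1}=o(p)$ and $\zeta=O(1)$. For large $K$, the event $\mathcal G$ has probability $1-o(1)$, by (7) or (6). Hence $Q$ and $C^HQ/p$ have row norms bounded in probability, proving the claim.

Returning to $\gamma=n^{-1/q}\to0$, the claim and (17) give $\|\Delta_T\|_{\rm rc}\le\varepsilon pTb_T$ with probability $1-o(1)$.

**Stage 2: approaching $M$.** Let $t_1=\lceil2p^{-1}\log n\rceil$, and put
$$z_t=\frac{\|\Delta_t\|_{\rm rc}}{pb_t},\qquad y_t=4\varepsilon T^{1/4}t^{3/4}+tn^{-\delta/3}.$$
We show that $z_t\le y_t$ for $T\le t\le t_1$. On this range,
$$\frac{pb_t}{a_t}\le\frac1t,\qquad \frac{p^2b_t}{a_t^2}\le\frac1{t^2},\qquad \frac p{a_t}\lesssim\frac{\log n}t,\qquad py_t\le n^{-\delta/5}=n^{-5/q}.$$
While $z_t\le y_t$, Lemma 4 applies, with $e\le z_t/t\le5\varepsilon$ and
$$\zeta\lesssim pb_t/a_t. \tag{18}$$

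Stop the process at the first violation of $z_t\le y_t$, or just after the first exceptional event of Lemma 4. The exceptional events have total probability $O(\sum_{t\ge T}t^{-2})=O(1/T)$.

The martingale differences $\xi_t/(pb_{t+1})$ have bounded second moments. Apply (3) and Doob's inequality on dyadic intervals. With probability $1-O(T^{-1/2})$, their sum up to time $t$ has norm at most $t^{3/4}$ for every $t\ge T$.

On these events, divide the recursion of Lemma 4 by $pb_{t+1}$ and sum. Up to and including a first violation,
$$z_t\le\varepsilon T+t^{3/4}+C_0\sum_{s=T}^{t-1}\Big(\frac{z_s^2}{s^2}+\nu\log n\,\frac{z_s}s+\sqrt{\frac{\log n}d}+\frac1s\Big),$$
where $C_0$ does not depend on $\varepsilon$ or $T$. We bound the terms as follows.

- Since $\sum_{s<t}y_s/s\le2y_t$, the first two terms of the sum contribute at most $y_t/5$ when $\varepsilon$ is small.
- The third contributes $o(y_t)$.
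- The last, together with $t^{3/4}$, contributes at most $y_t/4$ when $T$ is large.
- Finally, $\varepsilon T\le y_t/4$.

So no violation occurs. With probability $1-O(T^{-1/2})-o(1)$,
$$\|X^t-M\|_F=(1+o(1))\,b_t\|M\|_F\qquad\text{for all }t\le t_1. \tag{19}$$

**Stage 3: exact convergence.** Let $X=M+\Delta$ have rank $r$, with $u=\|\Delta\|_F\le1/n=o(p)$. Let $\mathcal T_M$ be the orthogonal projector onto the tangent space of the rank-$r$ matrices at $M$. Lemma 1(c) with $\gamma=0$ shows that $\mathcal T_M\mathcal H\mathcal T_M$ has operator norm $o(p)$.

We have $\Delta=\mathcal T_M\Delta+O(u^2)$. The first-order expansion of the truncated SVD gives
$$[C]_r-M=\mathcal T_M(I-\mathcal P)\mathcal T_M\Delta+O(u^2).$$
Therefore $\|[C]_r-M\|_F\le(1-p+o(p))u$. Also $\|\Sigma_2\|_F\le\|\mathcal P(\Delta)\|_F\lesssim\sqrt p\,u$.

The proof of (11) uses only $\sigma_1\lesssim\sigma_r$, the gap after $\sigma_r$, and the event $\mathcal G$. Outside $\mathcal G$ the inequality is trivial. So (6), (11) and sign symmetry give
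$$\mathbb E\|X^+-[C]_r\|_F^2+\|\mathbb EX^+-[C]_r\|_F\lesssim\mathbb E\|(I-P)U_1\|_F^2\lesssim pu^2/\ell.$$
Consequently $\mathbb E\|X^+-M\|_F^2\le(1-2p+o(p))u^2$.

Put $\rho=1-(1-\eta)p$, and note that $\rho^{t_1}\le1/n$. For $t\ge t_1$, the process $\rho^{-2t}\|X^t-M\|_F^2$, stopped when it exceeds one, is a nonnegative supermartingale. By (19), its initial value is $O(n^{-4\eta})$. It therefore never exceeds one, with probability $1-o(1)$. Together with (19), and since $T$ can be arbitrarily large, this proves (b). ∎

For balanced matrices, the threshold has a closed form.

**Corollary 6.** Suppose also that $\lambda_1=\dots=\lambda_r$, that all rows and columns of $M$ have the same norm, and that $\ell\to\infty$. Let $\mathrm{Cat}_h=\frac1{h+1}\binom{2h}h$ and
$$N_v=rn\Big(\theta_*\,\mathrm{Cat}_h\,\frac n\ell\Big)^{1/h}.$$
For each fixed $\eta>0$, Algorithm 1 stagnates if $pn^2\le(1-\eta)N_v$ and converges linearly to $M$ if $pn^2\ge(1+\eta)N_v$, with probability $1-o(1)$.

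*Proof.* Expand $\tau$ over closed bipartite walks of length $2h$. Only walks using each edge at least twice contribute. A pattern with $k$ edges and $k'\le k+1$ vertices contributes $O(n^{k'-2h}p^k)$. Since $d\to\infty$, the leading patterns are the $\mathrm{Cat}_h$ plane trees with $h$ edges.

Along such a walk the factors reduce successively to the real numbers $|W_{ij}|^2$, also over $\mathbb H$. Summing over leaves gives $\tau=(1+o(1))\mathrm{Cat}_h\,n(pr/n)^h$. Thus $\theta/\theta_*=(1+o(1))(pn^2/N_v)^h$, and Theorem 5 applies. ∎

| Passes $v$ | $\theta_*$ | Critical number of entries $N_v$ |
|---|---|---|
| 2 | $3-2\sqrt2$ | $(3-2\sqrt2)\,rn^2/\ell$ |
| 3 | $\approx0.0713$ | $\approx0.378\,rn^{3/2}/\ell^{1/2}$ |
| 4 | $\approx0.0451$ | $\approx0.609\,rn^{4/3}/\ell^{1/3}$ |

The critical point lies in the range (1), for a suitable $\delta$, when $\ell=o(n^{1/v})$. For $v=2$, the width must also be at least a fixed power of $n$. The constants are the same over $\mathbb R$, $\mathbb C$ and $\mathbb H$.

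**Remark.** For unequal singular values, the boundary in Theorem 5(a) is still exact: if $\theta\ge(1+\eta)\theta_*$ and $\ell\to\infty$, the first component of (16) diverges. The condition for full recovery, however, requires a sampling rate larger by a factor $\kappa^2$. We do not determine the outcome inside this window.

## 5. Proposed schedule of passes

The proof uses many passes only while the iterate is small. This suggests spending them first.

> **Algorithm 2 (Decreasing pass budget).** Run Algorithm 1 with $1+\lceil1/\delta\rceil$ passes for the first $t_0=\lceil\sqrt n/d+\log n\rceil$ iterations. Use three passes in all later iterations.

**Theorem 7.** Let $\ell\to\infty$ and fix $\eta\in(0,1/2]$. For every sampling rate in (1), including $pn^2=n^{1+\delta}$, Algorithm 2 satisfies the conclusion of Theorem 5(b) with probability $1-o(1)$. Over any run of $\Omega(1/p)$ iterations, it averages $3+o(1)$ passes per iteration.

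*Proof.* During the first $t_0$ iterations, $d^h\ge n$, so $\theta\gtrsim\ell\to\infty$. Since $t_0\to\infty$, Stage 1 is unchanged.

Stage 2 uses the pass count only through (18). This holds before time $t_0$. Afterwards $h=2$ and $\theta^{-1/2}\lesssim\sqrt n/d$, so
$$\zeta\lesssim\Big(1+\frac{\sqrt n}d\Big)\Big(\frac{pb_t}{a_t}\Big)^2\lesssim\frac{t_0}t\cdot\frac{pb_t}{a_t}\le\frac{pb_t}{a_t}.$$
Stage 3 holds for every pass count. Finally $pt_0\to0$, which gives the stated average. ∎

## 6. Execution cost

Each matrix $C$ is a sum of a rank-$r$ matrix and a matrix with $O(pn^2)$ nonzero entries. Since $\ell\le d$, one pass and its orthogonalization cost $O(pn^2\ell)$ operations. Above the threshold, relative error $\epsilon$ is reached in $O(p^{-1}\log(1/\epsilon))$ iterations. The total cost is $O(vn^2\ell\log(1/\epsilon))$.

Passes and sketch width thus enter this cost bound in the same way, but they have very different effects on the data required. Doubling $\ell$ reduces the threshold by a factor $2^{1/(v-1)}$. One more pass reduces it by a factor of order $(n/\ell)^{1/(v(v-1))}$.

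## 7. Conclusion and future work

Inside the completion iteration, the pass budget decides whether the matrix is recovered at all. The required number of entries has order $n(n/\ell)^{1/(v-1)}$, and the critical constant comes from the disappearance of a fixed point of (16). Above the threshold, (19) shows that further passes do not change the leading rate of convergence. The lower bound is specific to Algorithm 1, as Theorem 7 illustrates.

Several questions remain open.

- **Unequal singular values.** We expect components to leave zero one at a time, each lowering the noise seen by the next. A proof would close the $\kappa^2$ window.
- **Block Krylov solvers.** We expect the Krylov method of [5] to improve the constant while leaving the exponent unchanged.
- **Images.** Growing rank, noisy entries and the smoothing filter of [5] are outside the present model.

## References

1. F. Zhang, Quaternions and matrices of quaternions, *Linear Algebra Appl.* 251 (1997).
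2. N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness, *SIAM Rev.* 53 (2011).
3. Q. Liu, S. Ling, Z. Jia, Randomized quaternion singular value decomposition for low-rank matrix approximation, *SIAM J. Sci. Comput.* 44 (2022).
4. E. K. Bjarkason, Pass-efficient randomized algorithms for low-rank matrix approximation using any number of views, *SIAM J. Sci. Comput.* 41 (2019).
5. S. Ahmadi-Asl, M. Nobakht Kooshkghazi, V. Leplat, Pass-efficient randomized algorithms for low-rank approximation of quaternion matrices, arXiv:2507.13731.
6. R. Mazumder, T. Hastie, R. Tibshirani, Spectral regularization algorithms for learning large incomplete matrices, *J. Mach. Learn. Res.* 11 (2010).
7. E. J. Candès, B. Recht, Exact matrix completion via convex optimization, *Found. Comput. Math.* 9 (2009).
8. R. H. Keshavan, A. Montanari, S. Oh, Matrix completion from a few entries, *IEEE Trans. Inform. Theory* 56 (2010).
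9. P. Jain, P. Netrapalli, Fast exact matrix completion with finite samples, arXiv:1411.1087.
10. L. Ding, Y. Chen, Leave-one-out approach for matrix completion: primal and dual analysis, *IEEE Trans. Inform. Theory* 66 (2020).
11. S. Becker, V. Cevher, A. Kyrillidis, Randomized low-memory singular value projection, arXiv:1303.0167.
12. X. Feng, W. Yu, Y. Li, Faster matrix completion using randomized SVD, arXiv:1810.06860.
13. Randomized singular value thresholding for large-scale matrix completion, arXiv:2612.38863.
14. S. Budzinskiy, Quasioptimal alternating projections and their use in low-rank approximation of matrices and tensors, arXiv:2308.16097.
15. E. Romanov, On the noise sensitivity of the randomized SVD, arXiv:2305.17435.
16. M. Dereziński, F. Liang, Z. Liao, M. W. Mahoney, Precise expressions for random projections: low-rank approximation and randomized Newton, *NeurIPS* (2020).
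17. I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.* 22 (1994).
18. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
19. A. S. Bandeira, R. van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, *Ann. Probab.* 44 (2016).
20. T.-L. Chen, S.-Y. Huang, W. Wang, A consistency theorem for randomized singular value decomposition, arXiv:2001.11874.
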